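# Exact Input-Output Gains of Gradient Descent up to and at the Critical Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity-based analysis of gradient descent by Moalemi and Forbes singles out two signals: the midpoint of consecutive iterates, and the average of consecutive gradients, which defines a stopping criterion. This paper determines the worst-case $\ell_2$ gain from gradient errors to both signals. The gains are given in closed form for every step size $\alpha\in(0,2/L]$, over quadratic functions, smooth strongly convex functions, and functions with sector-bounded gradients. At $\alpha=2/L$, the three classes separate completely. Both signals are stable for quadratic functions, and neither is stable for the sector-bounded class. For strongly convex functions with condition number $\kappa$, the midpoint is unstable, while the stopping signal has gain exactly $\frac12\big(\kappa-1+\sqrt{(\kappa-1)^2+4}\big)$. Finally, all finite linear filters of the iterates that remain stable at this step size are characterized.

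## I. Introduction

First-order optimization methods are often run with inexact gradients. Viewing such a method as a feedback system [2], [3] makes its sensitivity to errors a question of input-output gain.

In [1], the gradient descent (GD) method is analyzed for functions whose gradient lies in the sector $[m,L]$. For $\alpha<2/L$, the strong passivity theorem gives $\ell_2$ stability. At the critical step size $\alpha=2/L$, the iterates can oscillate indefinitely. For $m<L$, the weak passivity theorem still shows that the error of their midpoints is square-summable, which leads in [1] to a stopping criterion based on $\nabla f(x^k)+\nabla f(x^{k-1})$. However, this argument requires one input of the transformed loop to vanish, and so it excludes an ordinary error in the gradient. The extension to momentum methods in [4] uses $\alpha<2/L$ for GD.

In [5], the $\ell_2$ gain from gradient errors to suboptimality is computed for quadratic functions and bounded for strongly convex functions. Stochastic errors are treated in [6]. These analyses rely on linear convergence, which is lost at $\alpha=2/L$. Exact error-free rates for $\alpha<2/L$ are given in [7], and period-two orbits of error-free GD are studied in [8].

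This paper asks how strongly gradient errors can be amplified in the midpoint and in the stopping signal, and whether either remains stable at the critical step size. The contributions are:

1. Closed-form worst-case gains for both signals, three function classes, and all $\alpha\in(0,2/L]$.
2. A characterization of the stable outputs at $\alpha=2/L$. It shows that the input restriction in [1, Theorem 3(ii)] cannot be removed, even for a strongly convex function of two variables.
3. A proof that, at $\alpha=2/L$, the midpoints still converge under square-summable errors for strongly convex functions, and an example showing that they need not under a sector bound.

The upper bounds use the classical Zames–Falb inequalities [9], [10], introduced to algorithm analysis in [2]. The lower bounds use symmetric cycles and squared-distance functions, as done for the heavy-ball method in [11]. The exactness of a multiplier stability test in unrestricted dimension is studied in [12]. The new step here is the explicit construction of multipliers and cycles that match at every step size.

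Section II sets up the problem, and Section III derives the gains. Section IV treats the critical step size. Section V evaluates the formulas, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$. The norm and inner product of $\ell_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Signals are extended by zero to negative times. For a signal $u$, define
$$u_+^k=\tfrac12(u^{k+1}+u^k),\qquad u_-^k=\tfrac12(u^{k+1}-u^k).$$
For $u\in\ell_2$, telescoping gives $\langle u_+,u_-\rangle=0$. The Fourier transform is $\hat u(\theta)=\sum_k u^k\mathrm e^{-ik\theta}$, and $\int$ denotes the mean over $\theta\in[-\pi,\pi]$. Thus $\|u_+\|^2=\int\cos^2(\theta/2)|\hat u|^2$.

### B. Function Classes

Throughout, $0<m<L$ and $\kappa=L/m$. The minimizer is placed at the origin, with $f(0)=0$. The class $\mathcal S_{m,L}$ consists of the continuously differentiable $f:\mathbb R^n\to\mathbb R$ such that
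$$(Lx-\nabla f(x))^{\mathsf T}(\nabla f(x)-mx)\ge0,\qquad\forall x\in\mathbb R^n.\tag{1}$$
It contains the class $\mathcal F_{m,L}$ of $m$-strongly convex, $L$-smooth functions. The quadratic members of $\mathcal F_{m,L}$ form the class $\mathcal Q_{m,L}$.

### C. Control Interpretation of Gradient Descent

For $\alpha\in(0,2/L]$, GD with gradient error $r$ is the loop
$$\xi^{k+1}=\xi^k+\alpha(r^k-g^k),\qquad g^k=\nabla f(\xi^k),\qquad \xi^0=0.\tag{2}$$
The *midpoint* $\xi_+$ is the output $y_1+Du_1$, with $D=\alpha/2$, of the passive controller in [1]. The *stopping signal* $g_+$ is half of the vector tested by the stopping criterion in [1].

**Definition 1 (Worst-case gains).** For a function class $\mathcal C$,
$$\gamma_{\rm mid}(\mathcal C)=\sup\frac{\|\xi_+\|}{\|r\|},\qquad\gamma_{\rm stop}(\mathcal C)=\sup\frac{\|g_+\|}{\|r\|},$$
where the suprema are over all dimensions $n$, all $f\in\mathcal C$, and all nonzero $r\in\ell_2$.

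**Remark 1.** The loop in [1] has two inputs, a gradient error $r_1$ and a perturbation $r_2$ of the query point. The perturbed query point obeys the recursion in (2) with $r^k=r_1^k+(r_2^{k+1}-r_2^k)/\alpha$. A nonzero initial state can be produced by one extra input sample. Hence the stability and convergence statements below extend to all $r_1,r_2\in\ell_2$ and all initial states. In contrast, [1, Theorem 3(ii)] assumes $r_2=Dr_1$.

## III. Main Contribution

Define the constants
$$a=\frac2{\alpha L}-1,\quad b=\frac2{\alpha m}-1,\quad c=\frac{b+a}2,\quad\rho=\frac{b-a}2,\quad h=\frac{\rho-ab}{c},$$
$$\mu=\frac{L+m}2,\qquad\nu=\frac{L-m}2,\qquad\beta=\frac2\alpha-\mu.$$
Then $0\le a<b$, $c^2-\rho^2=ab$, $h\le1$, and $\beta\ge\nu$. Each of $a=0$, $h=1$, and $\beta=\nu$ is equivalent to $\alpha=2/L$.

Next, introduce the signals
$$p=\frac{m(L\xi-g)}{L-m},\qquad q=\frac{L(g-m\xi)}{L-m},\qquad w=p-q,\qquad d=g-\mu\xi.$$
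It follows that $g=p+q$, $\xi=p/m+q/L$, and $\frac2\alpha\xi-g=bp+aq=cg+\rho w$. The loop (2) becomes
$$r=g_++c\,g_-+\rho\,w_-.\tag{3}$$
At each time, the sector bound (1) has the three equivalent forms
$$p^{\mathsf T}q\ge0,\qquad|w|\le|g|,\qquad|d|\le\nu|\xi|.\tag{4}$$

### A. Upper Bounds

In this subsection, $\alpha<2/L$ and $r\in\ell_2$. By (4),
$$|\xi^k-\alpha g^k|\le\max\{|1-\alpha m|,|1-\alpha L|\}\,|\xi^k|,$$
so all of the signals above belong to $\ell_2$. Define the correlations
$$\Gamma_j=\sum_k(p^k)^{\mathsf T}q^{k+j}=\int\operatorname{Re}\big(\mathrm e^{ij\theta}\hat p^{\mathsf H}\hat q\big).$$
The first lemma is the Zames–Falb inequality. Its proof is included for completeness.

**Lemma 1.** *If $f\in\mathcal F_{m,L}$, then $\Gamma_j\le\Gamma_0$ for all $j\in\mathbb Z$.*

*Proof.* The function $F=f-\frac m2|\cdot|^2$ is convex and $(L-m)$-smooth. By [13, Theorem 2.1.5],
$$F(y)\ge F(x)+\nabla F(x)^{\mathsf T}(y-x)+\frac{|\nabla F(y)-\nabla F(x)|^2}{2(L-m)}.$$
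With $E=F-|\nabla F|^2/(2(L-m))$, $x=\xi^{k+j}$, and $y=\xi^k$, this reads
$$E(\xi^k)-E(\xi^{k+j})\ge\frac{L-m}{mL}(q^{k+j})^{\mathsf T}(p^k-p^{k+j}).$$
Since $E(x)=O(|x|^2)$, the left side sums to zero over $k$. ∎

The next lemma uses the inequality at lag one. It leaves a remainder with the same form as (3), but with $c$ and $\rho$ exchanged.

**Lemma 2.** *Let $e=h\,g_++\rho\,g_-+c\,w_-$. Then*
$$\|r\|^2=(1-h^2)\|g_+\|^2+\|e\|^2+2ab(\Gamma_0-\Gamma_1).\tag{5}$$
*Moreover, if $f\in\mathcal F_{m,L}$ and $h\le0$, then $\|g_+\|\le\|r\|$.*

*Proof.* Since $\langle g_+,g_-\rangle=0$,
$$\|r\|^2=\|g_+\|^2+2\rho\langle g_+,w_-\rangle+\|cg_-+\rho w_-\|^2,\tag{6}$$
$$\|e\|^2=h^2\|g_+\|^2+2hc\langle g_+,w_-\rangle+\|\rho g_-+cw_-\|^2.\tag{7}$$
Subtracting and using $\rho-hc=c^2-\rho^2=ab$ gives
$$\|r\|^2-\|e\|^2=(1-h^2)\|g_+\|^2+ab\big(2\langle g_+,w_-\rangle+\|g_-\|^2-\|w_-\|^2\big).$$
Substituting $g=p+q$ and $w=p-q$ yields
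$$2\langle g_+,w_-\rangle=\Gamma_{-1}-\Gamma_1,\qquad\|g_-\|^2-\|w_-\|^2=2\Gamma_0-\Gamma_1-\Gamma_{-1},$$
which proves (5).

Now let $h\le0$. If $\langle g_+,w_-\rangle\ge0$, the last claim follows from (6). Otherwise, (7) gives $\|e\|^2\ge h^2\|g_+\|^2$, and the claim follows from (5) and Lemma 1. ∎

The coefficient $1-h^2$ in (5) vanishes as $\alpha\to2/L$. A bound that survives this limit is obtained by estimating $e$ with the inequalities at lags $\pm2$.

**Lemma 3.** *If $f\in\mathcal F_{m,L}$ and $h>\sqrt{ab}$, then $\|e\|\ge\big(\sqrt{h^2+\rho^2}-c\big)\|g_+\|$.*

*Proof.* Let $\sigma=\sqrt{h^2+\rho^2}$ and $\delta=\sigma-c$. From $h^2>c^2-\rho^2$ and $\rho\le c$, it follows that $0<\delta\le h$. Define $\tau$ by $hc\tau=h^2-\sigma\delta$. Then $|\tau|\le1$, because
$$hc(1-\tau)=(\sigma-h)(h+\delta),\qquad hc(1+\tau)=(\sigma+h)(h-\delta).$$
With $t=\cos\theta$, set
$$Y=i\sin\theta\,\hat w+\tau t\,\hat g,\qquad A=1-(1-\tau^2)t^2,\qquad B=h+(h-c\tau)t+i\rho\sin\theta.$$
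Expanding gives
$$|Y|^2-A|\hat g|^2=-4\sin^2\theta\operatorname{Re}(\hat p^{\mathsf H}\hat q)+2\tau\sin2\theta\operatorname{Im}(\hat p^{\mathsf H}\hat q).$$
Therefore, by Lemma 1,
$$\int\big(|Y|^2-A|\hat g|^2\big)=-(1-\tau)(\Gamma_0-\Gamma_2)-(1+\tau)(\Gamma_0-\Gamma_{-2})\le0.\tag{8}$$

The definition of $e$ gives $B\hat g=(1+\mathrm e^{-i\theta})\hat e-cY$. Since $|1+\mathrm e^{-i\theta}|^2=2(1+t)$ and $\delta(1+t)+c=\sigma+\delta t$, the Cauchy–Schwarz inequality yields
$$|B|^2|\hat g|^2\le(\sigma+\delta t)\Big(\frac2\delta|\hat e|^2+c|Y|^2\Big).\tag{9}$$
Furthermore,
$$|B|^2-(\sigma+\delta t)\big(\delta(1+t)+cA\big)=c\delta(1-\tau^2)\,t^2(1+t)\ge0.\tag{10}$$
To verify (10), note that its left side is a polynomial in $t$ of degree at most three. Its constant and linear coefficients vanish because $h^2+\rho^2=\sigma^2$ and $h(h-c\tau)=\sigma\delta$. Its cubic coefficient is $c\delta(1-\tau^2)$, and its value at $t=-1$ is $c^2\tau^2-c^2\tau^2=0$.

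As $\sigma+\delta t\ge c>0$, (9) and (10) imply
$$\frac2\delta|\hat e|^2+c\big(|Y|^2-A|\hat g|^2\big)\ge\delta(1+t)|\hat g|^2.$$
Integrating and using (8) gives $\frac2\delta\|e\|^2\ge2\delta\|g_+\|^2$. ∎

The remaining upper bounds use only the sector condition.

**Lemma 4.** *Let $f\in\mathcal S_{m,L}$ and $s=\min\{\beta,\sqrt{\mu\nu}\}$. Then*
$$\|g_+\|\le\frac c{\sqrt{ab}}\|r\|,\qquad\|\xi_+\|\le\frac{s}{\sqrt{(s^2-\nu^2)(\mu^2-s^2)}}\|r\|.$$

*Proof.* Let $x=\sin^2(\theta/2)$, $x_0=\rho^2/(\rho^2+abc^2)$, and $\lambda=ab\,x_0$. From (3) and the Cauchy–Schwarz inequality,
$$\lambda(1-x+c^2x)|\hat g|^2\le(\lambda+\rho^2x)\big(|\hat r|^2+\lambda|\hat w|^2\big).$$
Comparing leading coefficients and the values at $x=0$ and $x=1$ shows that
$$\lambda(1-x+c^2x)-(\lambda+\rho^2x)\Big(\lambda+\frac{ab}{c^2}(1-x)\Big)=\frac{ab\rho^2}{c^2}(x-x_0)^2.$$
Hence $|\hat r|^2+\lambda(|\hat w|^2-|\hat g|^2)\ge\frac{ab}{c^2}(1-x)|\hat g|^2$. Integrating and using $\|w\|\le\|g\|$ proves the first bound.

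For the second bound, (2) gives $\big((\mathrm e^{i\theta}-1)/\alpha+\mu\big)\hat\xi=\hat r-\hat d$. Since $\nu<s<\mu$,
$$\big(\mu^2(1-x)+\beta^2x\big)|\hat\xi|^2\le\frac{s^2}{s^2-\nu^2}|\hat r|^2+\frac{s^2}{\nu^2}|\hat d|^2.$$
Integrating, with $\|d\|\le\nu\|\xi\|$ and $\beta\ge s$, gives $(\mu^2-s^2)\|\xi_+\|^2\le\frac{s^2}{s^2-\nu^2}\|r\|^2$. ∎

### B. Lower Bounds

From here on, $\alpha=2/L$ is allowed. Given $f$ and any periodic sequence $\xi$, the recursion in (2) defines a periodic input $r$. Keeping $\xi^k$ for $1\le k\le T$ and setting it to zero elsewhere gives a trajectory of (2) with finitely supported input. The two ends contribute $O(1)$ to all squared norms. Letting $T\to\infty$ shows that each gain is at least the ratio of the root-mean-square output and input over one period.

The next lemma provides functions that realize prescribed periodic data. Part (i) uses the form of function found in [11].

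**Lemma 5.** *Consider finitely many pairs $(p^k,q^k)$, and let $\xi^k=p^k/m+q^k/L$ and $g^k=p^k+q^k$. A function $f$ with $\nabla f(\xi^k)=g^k$ for all $k$ exists*

*(i) in $\mathcal F_{m,L}$, if $(p^k)^{\mathsf T}q^k\ge\max\{0,(p^k)^{\mathsf T}q^j\}$ for all $j,k$;*

*(ii) in $\mathcal S_{m,L}$, if the $\xi^k$ are distinct and $(p^k)^{\mathsf T}q^k>0$ for all $k$.*

*Proof.* (i) For a closed convex set $K\ni0$ with projection $\Pi_K$, let
$$f_K(x)=\frac L2|x|^2-\frac{L-m}2\operatorname{dist}(x,K)^2,\qquad\nabla f_K(x)=mx+(L-m)\Pi_Kx.\tag{11}$$
Since $\Pi_K$ is monotone and nonexpansive, $f_K\in\mathcal F_{m,L}$. Take $K$ to be the convex hull of $0$ and the points $q^j/L$. The hypothesis states that $p^k$ is normal to $K$ at $q^k/L$. Thus $\Pi_K\xi^k=q^k/L$ and $\nabla f_K(\xi^k)=g^k$.

(ii) Here $|d^k|<\nu|\xi^k|$. Let
$$f(x)=\frac\mu2|x|^2+\sum_k(d^k)^{\mathsf T}(x-\xi^k)\max\{0,1-|x-\xi^k|^2/\epsilon^2\}^2.$$
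Where $y=|x-\xi^k|^2/\epsilon^2\le1$, the gradient of the $k$th summand is $d^k$ multiplied by a symmetric matrix with eigenvalues in $\{(1-y)^2,(1-y)(1-5y)\}\subset[-1,1]$. This gradient therefore has norm at most $|d^k|$, and it equals $d^k$ at $\xi^k$. For small $\epsilon$, the supports are disjoint and $|\nabla f(x)-\mu x|\le\nu|x|$ everywhere. ∎

Two families of cycles are needed for the stopping signal on $\mathcal F_{m,L}$.

**Lemma 6.** *If $h>0$, then*
$$\gamma_{\rm stop}(\mathcal F_{m,L})^{-2}\le1+c^2+\rho^2-2c\sqrt{h^2+\rho^2}.$$
*If $0<h\le\sqrt{ab}$, then also $\gamma_{\rm stop}(\mathcal F_{m,L})^{-2}\le1-h^2$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $\varphi\in(0,\pi)$ and $\epsilon>0$, consider the period-four sequences
$$p^k=\Big(\frac{1+\mathrm e^{i\varphi}}2\,i^k,\;(-1)^k\epsilon\Big),\qquad q^k=\Big(\frac{1-\mathrm e^{i\varphi}}2\,i^k,\;(-1)^k\frac{\sin\varphi}{4\epsilon}\Big).$$
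The product $(p^k)^{\mathsf T}q^{k+j}$ equals $\frac14\sin\varphi$ for $j=0,1,2$, and $-\frac34\sin\varphi$ for $j=3$. Hence Lemma 5(i) applies. Moreover, $|g_+^k|^2=\frac12$, and (3) gives
$$\frac{|r^k|^2}{|g_+^k|^2}=\big|1+i(c+\rho\mathrm e^{i\varphi})\big|^2+2\Big(b\epsilon+\frac{a\sin\varphi}{4\epsilon}\Big)^2.$$
The infimum of the last term over $\epsilon$ is $2ab\sin\varphi$, including when $a=0$. The ratio then becomes
$$1+c^2+\rho^2+2c(\rho\cos\varphi-h\sin\varphi).$$
Minimizing over $\varphi$ proves the first claim.

For the second claim, set $\lambda_1=\frac{a-h}{a+h}$ and $\lambda_2=\frac{b-h}{b+h}$. Then $\lambda_1<\lambda_2<1$, and $h^2\le ab$ gives $\lambda_1+\lambda_2\ge0$. Let $Z$ be the cyclic shift on $\mathbb R^N$, let $u$ be a standard basis vector, and define
$$p^k=\frac1{b+h}\sum_{l\ge1}\lambda_2^{l-1}Z^{k-l}u,\qquad q^k=-\frac1{a+h}\sum_{l\ge0}\lambda_1^lZ^{k+l}u.$$
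For these sequences,
$$2e^k=(b+h)(p^{k+1}-\lambda_2p^k)+(a+h)(q^k-\lambda_1q^{k+1})=0,$$
$$(p^k)^{\mathsf T}q^{k+j}=-\frac1{(a+h)(b+h)}\sum_{\substack{l\ge1\\ l+j\equiv0\ (\mathrm{mod}\ N)}}\frac{\lambda_2^l-\lambda_1^l}{\lambda_2-\lambda_1}\le0.$$
For $j=0$ and $j=1$, this product tends to zero as $N\to\infty$.

Let $\epsilon_N^2=-(p^0)^{\mathsf T}q^0$, and append the block $\epsilon_NZ^ku$ to both $p^k$ and $q^k$. In $\mathbb R^{2N}$, the products $(p^k)^{\mathsf T}q^k$ are now zero, and those at the other lags modulo $N$ are unchanged. Hence Lemma 5(i) applies, and $|e^k|=O(\epsilon_N)$.

The norm $|g_+^k|$ is independent of $k$. As $N\to\infty$, it tends to the value obtained when $Z$ is the bilateral shift on $\ell_2(\mathbb Z)$. That value is positive, because there $p^0$ and $q^0$ are nonzero with disjoint supports, and $1+Z$ is injective. Identity (5) also holds with sums taken over a period. It gives $|r^k|^2/|g_+^k|^2\to1-h^2$. ∎

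**Lemma 7.** *It holds that $\gamma_{\rm stop}(\mathcal S_{m,L})\ge c/\sqrt{ab}$. If $\nu<\beta<\sqrt{\mu\nu}$, then*
$$\gamma_{\rm mid}(\mathcal F_{m,L})\ge\frac{\beta}{\sqrt{(\beta^2-\nu^2)(\mu^2-\beta^2)}}.$$

*Proof.* In $\mathbb R^2=\mathbb C$, let $g^k=\mathrm e^{ik\theta}$ and $w^k=\omega g^k$, where $|\omega|<1$ and $\theta\in(-\pi,\pi)$ is a rational multiple of $\pi$. Put $H=c+\rho\omega$, so that $\operatorname{Re}H>0$. The points $\xi^k=\frac\alpha2(1+H)g^k$ are distinct over a minimal period, and Lemma 5(ii) applies. By (3),
$$|r^k|/|g_+^k|=|1+iH\tan(\theta/2)|.$$
The infimum over $\theta$ is $\operatorname{Re}H/|H|$. Its infimum over the disc $|H-c|<\rho$ is $\sqrt{c^2-\rho^2}/c$, which proves the first claim.

For the second claim, let $\lambda=\nu^2/\beta^2$, so that $\nu/\mu<\lambda<1$. Define $R>0$ by $\nu^2(1-\lambda)R^2=\lambda^2\mu^2-\nu^2$, and take
$$\xi^k=\big(1,(-1)^kR\big),\qquad d^k=-\lambda\big(\mu,-(-1)^k\beta R\big).$$
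The vectors $p^k$ and $q^k$ are positive multiples of $\nu\xi^k-d^k$ and $\nu\xi^k+d^k$. The choice of $R$ gives $(p^k)^{\mathsf T}q^k=0$. The second coordinates contribute a positive amount to this product, so $(p^k)^{\mathsf T}q^{k+1}<0$. Hence Lemma 5(i) applies. Finally, $|\xi_+^k|=1$ and
$$|r^k|^2=(1-\lambda)^2(\mu^2+\beta^2R^2)=(1-\lambda)(\mu^2-\beta^2).\qquad∎$$

At the critical step size, a single function and a single input make the midpoint unstable.

**Lemma 8.** *Let $\alpha=2/L$. There exist $f\in\mathcal F_{m,L}$ on $\mathbb R^2$ and $r\in\ell_2$ such that*
$$\xi^k=\big((-1)^kk^{-1/4}+O(k^{-3/4}),\;(\kappa-1)k^{-1/2}\big),\qquad k\ge1.$$
*In particular, $\xi_+\notin\ell_2$.*

*Proof.* Use (11) with $K=\{(x_1,x_2):x_2\le-x_1^2\}$. Let $t_0=0$ and $t_k=(-1)^kk^{-1/4}$ for $k\ge1$, and set
$$\xi^k=(t_k,-t_k^2)+\kappa t_k^2\,(2t_k,1).$$
The second term is normal to $K$ at the first, so $g^k=L(t_k+2t_k^3,0)$. The input that produces this trajectory is
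$$\alpha r^k=\xi^{k+1}-\xi^k+\alpha g^k=\big(t_{k+1}+t_k+O(k^{-3/4}),\;(\kappa-1)(t_{k+1}^2-t_k^2)\big).$$
Thus $r^k=O(k^{-3/4})$, and $r\in\ell_2$. ∎

### C. Exact Gains

Combining the upper and lower bounds gives the main result.

**Theorem 1.** *Let $0<m<L$ and $\alpha\in(0,2/L]$, and interpret division by zero as $+\infty$.*

*(i) For quadratic functions, $\gamma_{\rm mid}(\mathcal Q_{m,L})=1/m$ and $\gamma_{\rm stop}(\mathcal Q_{m,L})=1$.*

*(ii) With $s=\min\{\beta,\sqrt{\mu\nu}\}$,*
$$\gamma_{\rm mid}(\mathcal F_{m,L})=\gamma_{\rm mid}(\mathcal S_{m,L})=\frac s{\sqrt{(s^2-\nu^2)(\mu^2-s^2)}}.$$

*(iii) The stopping signal has gains $\gamma_{\rm stop}(\mathcal S_{m,L})=c/\sqrt{ab}$ and*
$$\gamma_{\rm stop}(\mathcal F_{m,L})=\begin{cases}1,&h\le0,\\[2pt](1-h^2)^{-1/2},&0<h\le\sqrt{ab},\\[2pt]\big(1+c^2+\rho^2-2c\sqrt{h^2+\rho^2}\big)^{-1/2},&h>\sqrt{ab}.\end{cases}\tag{12}$$

*In particular, at $\alpha=2/L$, the only finite gain in (ii) and (iii) is*
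$$\gamma_{\rm stop}(\mathcal F_{m,L})=\frac{\kappa-1+\sqrt{(\kappa-1)^2+4}}2.\tag{13}$$

*Proof.* First let $\alpha<2/L$. For quadratic $f$, each coordinate of $w$ in an eigenbasis is a constant multiple of the same coordinate of $g$. Hence $\langle g_+,w_-\rangle=0$, and (6) gives $m\|\xi_+\|\le\|g_+\|\le\|r\|$. The upper bounds for $\mathcal S_{m,L}$ are Lemma 4. Those in (12) follow from Lemmas 1–3, since
$$1-h^2+\big(\sqrt{h^2+\rho^2}-c\big)^2=1+c^2+\rho^2-2c\sqrt{h^2+\rho^2}.$$

For fixed $f$ and $r$, every finite segment of the trajectory depends continuously on $\alpha$. The bounds in (i) and (12) are continuous and finite at $\alpha=2/L$. They therefore hold there for every truncation of the output, and hence for the whole output.

For the lower bounds, a constant sequence with $f(x)=mx^2/2$ gives $\gamma_{\rm mid}\ge1/m$ and $\gamma_{\rm stop}\ge1$ in every class. This settles (i) and the first case of (12). It also settles (ii) for $\beta\ge\sqrt{\mu\nu}$, where the formula equals $1/m$. The remaining cases are Lemmas 6–8. Substituting $h=1$ and $c=\rho=(\kappa-1)/2$ into (12) gives (13). ∎

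## IV. Discussion and Extensions

### A. Interpretation of the Gains

The gain from $r$ to the iterate itself is $\max\{1/m,\alpha/(2-\alpha L)\}$ in all three classes. This follows from the contraction estimate in Section III-A, which is sharp for scalar quadratic functions. Averaging consecutive iterates removes the resonance at $\alpha=2/L$ entirely for quadratic functions. On $\mathcal F_{m,L}$, it only reduces the growth from order $(2-\alpha L)^{-1}$ to order $(2-\alpha L)^{-1/2}$.

An analysis based only on the sector bound loses nothing for the midpoint. For the stopping signal, it is conservative on $\mathcal F_{m,L}$ by an unbounded factor. This is already visible at the usual step size $\alpha=2/(L+m)$, where, for $\kappa\ge1+\sqrt2$,
$$\gamma_{\rm stop}(\mathcal F_{m,L})=\frac{\kappa+\kappa^{-1}}{2\sqrt{\kappa-\kappa^{-1}}},\qquad\gamma_{\rm stop}(\mathcal S_{m,L})=\frac{\kappa+\kappa^{-1}}2.$$
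For $\alpha\le4/(3L)$, one has $h\le0$, so the stopping signal does not amplify errors on $\mathcal F_{m,L}$ at any condition number.

### B. Stable Outputs at the Critical Step Size

For a real polynomial $P(z)=\sum_jP_jz^j$, let $(P\xi)^k=\sum_jP_j\xi^{k+j}$. By (2), every fixed finite linear combination of shifted iterates and gradients has this form, up to a finite filter of $r$. Call $P$ *stable on* $\mathcal C$ if $P\xi\in\ell_2$ for all $f\in\mathcal C$ and $r\in\ell_2$.

**Theorem 2.** *Let $0<m<L$ and $\alpha=2/L$. Then $P$ is*

*(i) stable on $\mathcal Q_{m,L}$ if and only if $P(-1)=0$;*

*(ii) stable on $\mathcal F_{m,L}$ if and only if $P(-1)=P(1)=0$;*

*(iii) stable on $\mathcal S_{m,L}$ if and only if $P=0$.*

*Moreover, there exist a scalar $f\in\mathcal S_{m,L}$ and $r\in\ell_2$ such that $(P\xi)^k\not\to0$ for every $P\ne0$.*

*Proof.* Sufficiency follows from Theorem 1, because $(z+1)\xi=2\xi_+$ and $(z^2-1)\xi=2\alpha(r_+-g_+)$.

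For necessity in (i), take $f(x)=Lx^2/2$ and $\xi^k=t_k$, with $t_k$ as in Lemma 8. Then $\alpha r^k=t_{k+1}+t_k$ is square-summable, while $(P\xi)^k=P(-1)t_k+O(k^{-5/4})$. For (ii), it remains to note that in Lemma 8 the second coordinate of $(P\xi)^k$ is $P(1)(\kappa-1)k^{-1/2}+O(k^{-3/2})$.

For (iii), let $\epsilon=(1-m/L)/2$. Let $\eta$ be the odd function that, on $[0,\infty)$, consists of triangular bumps of height $\epsilon$ and half-width $2^{-j}\epsilon$ centered at the integers $j\ge1$. Then $0\le\eta(x)/x\le4\epsilon$ for $x\neq 0$, so $f'(x)=Lx-\frac L2\eta(x)$ defines a function in $\mathcal S_{m,L}$. Writing $\xi^k=(-1)^ky_k$ gives
$$\alpha|r^k|=|y_{k+1}-y_k+\eta(y_k)|.$$

Starting from $y_0=0$, construct $y$ in stages $j=1,2,\dots$. In stage $j$, increase $y$ to $j$ in increments of at most $2^{2-j}\epsilon$, visiting only zeros of $\eta$ before landing on $j$. This is possible because the only bump to be crossed has width $2^{2-j}\epsilon$. Then let $y$ drop to $j-\epsilon$. The drop requires no input and ends at a zero of $\eta$.

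Stage $j$ contributes at most $(1+\epsilon)2^{2-j}\epsilon$ to $\alpha^2\|r\|^2$, so $r\in\ell_2$. Let $P\ne0$ have degree $N$, and choose $k$ so that $y_{k+N}$ is the value just after the $j$th drop. As $j\to\infty$,
$$(-1)^k(P\xi)^k=jP(-1)-(-1)^NP_N\epsilon+o(1),$$
which does not tend to zero. ∎

Thus, up to filters of the input, the stable outputs on $\mathcal F_{m,L}$ are exactly the finite filters of the stopping signal of [1].

**Remark 2.** Two dimensions are necessary in Lemma 8. At $\alpha=2/L$,
$$r=g_++(\kappa-1)p_-,\qquad L\xi_+=(\kappa-1)p+r.\tag{14}$$
Hence $g_+,p_-\in\ell_2$ for $f\in\mathcal F_{m,L}$ and $r\in\ell_2$. If $n=1$, then $p^k$ lies between $0$ and $g^k$. Considering the signs of $g^k$ and $g^{k+1}$ gives $|p^k|\le2\max\{|g_+^k|,|p_-^k|\}$, so $\xi_+\in\ell_2$.

### C. Convergence of the Midpoints

By Theorem 2, the midpoints need not converge on $\mathcal S_{m,L}$. On $\mathcal F_{m,L}$, they do converge, although Lemma 8 shows that their error need not be square-summable.

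**Theorem 3.** *If $\alpha=2/L$, $f\in\mathcal F_{m,L}$, and $r\in\ell_2$, then $\xi_+^k\to0$.*

*Proof.* The conjugate $f^*$ is $1/L$-strongly convex and $1/m$-smooth. Hence
$$\psi=\frac{mL}{L-m}\Big(f^*-\frac1{2L}|\cdot|^2\Big)$$
is convex and $1$-smooth, with minimum value $\psi(0)=0$ and $\nabla\psi(g^k)=p^k$. It follows that
$$\tfrac12|p^k|^2\le\psi(g^k)\le(p^k)^{\mathsf T}g^k.\tag{15}$$
Let $W_k=\psi(g^{k+1})+\psi(g^k)-2(p^{k+1})^{\mathsf T}g_+^k$. Convexity gives $\psi(g^{k+1})-\psi(g^{k-1})\le2(p^{k+1})^{\mathsf T}(g_+^k-g_+^{k-1})$, and therefore
$$W_k-W_{k-1}\le-4(p_-^k)^{\mathsf T}g_+^{k-1}.\tag{16}$$
The right side is absolutely summable, by Theorem 1 and (14). From (15),
$$\tfrac14|p^{k+1}|^2-4|g_+^k|^2\le W_k\le-2(p_-^k)^{\mathsf T}g^k.\tag{17}$$
Now $|g^k|\le2\sum_{j<k}|g_+^j|\le2\sqrt k\,\|g_+\|$, and $p_-\in\ell_2$ implies $\liminf_k\sqrt k\,|p_-^k|=0$. Thus $\liminf_kW_k\le0$, and (16) then gives $\limsup_kW_k\le0$. By (17), $p^k\to0$, and the claim follows from (14). ∎

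## V. Numerical Results

Table I evaluates the formulas of Theorem 1 for $m=1$ and $L=100$, the values used in [1]. No simulation is involved. For quadratic functions, both gains equal $1$ in every row, so a test on quadratic functions detects none of the amplification shown.

**Table I. Worst-case gains for $m=1$ and $L=100$, rounded.**

| $\alpha$ | $\gamma_{\rm mid}(\mathcal F_{m,L})=\gamma_{\rm mid}(\mathcal S_{m,L})$ | $\gamma_{\rm stop}(\mathcal F_{m,L})$ | $\gamma_{\rm stop}(\mathcal S_{m,L})$ |
|---|---|---|---|
| $1/L$ | 1 | 1 | 7.09 |
| $3/(2L)$ | 1 | 1.06 | 9.99 |
| $2/(L+m)$ | 1 | 5.00 | 50.0 |
| $2/(L+m/10)$ | 1.66 | 15.6 | 157 |
| $2/L$ | $\infty$ | 99.0 | $\infty$ |

## VI. Closing Remarks

The worst-case $\ell_2$ gains from gradient errors to the midpoint and to the stopping signal of GD have been determined for all $\alpha\in(0,2/L]$. At the critical step size, no nonzero finite filter of the iterates is stable on the sector-bounded class, so the input restriction of the weak passivity theorem is essential there. On the strongly convex class, the stopping signal is stable with gain (13), it generates all stable outputs, and the midpoints converge to the minimizer.

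The gains are suprema over all dimensions. Three dimensions suffice for every lower bound except the middle case of (12), where the dimension of the construction grows. The gain in a fixed dimension is not determined in that case.
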